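\documentclass[a4paper,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{\textbf{Density Thresholds and Limit Laws for Codes over Finite Rings}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We locate the threshold at which linear codes of prescribed minimum distance pass from dense to sparse, for every finite ring, every module type and every translation-invariant metric. This corrects and extends a criterion of Horlemann, Weger and Willenborg for free codes over chain rings. Over a fixed Frobenius ring we then compute the density up to $o(1)$ as the length grows. This formula holds for a class of additive weights that includes the Hamming and Lee weights, at relative distances below the average weight of every non-zero ideal. As an application, random free Lee metric codes over $\Z/m\Z$ attain the Gilbert-Varshamov bound at all relative distances if and only if $m$ is a prime or a power of two.
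\end{abstract}

\section{Introduction}
How likely is a random linear code to have minimum distance at least $d$? Over a finite field, the volume of a ball decides whether such codes are dense or sparse, in any translation-invariant metric \cite{GR,GHRW}. Finer results are known for particular metrics. For the Hamming metric, Hao, Huang, Livshyts and Tikhomirov \cite{HHLT} found the limiting distribution of the minimum distance, and for the rank metric we refer to \cite{ADKL} and the references therein.

Less is known over rings. Byrne, Horlemann, Khathuria and Weger \cite{BHKW} state that random codes over chain rings attain the Gilbert-Varshamov (GV) bound for additive weights. Horlemann, Weger and Willenborg \cite{HWW} consider free codes of rank $k$ in $\mR^N$, where $\mR$ is a chain ring with $q^s$ elements and residue field $\F_q$. They require the metric to be non-increasing under scalar multiplication, which rules out the Lee metric. Their main result \cite[Theorems 4.2 and 4.3]{HWW} compares $q^{s(N-k+1)}$ with the number of vectors of weight less than $d$ that have a unit entry. It asserts that codes of distance at least $d$ are dense if this number is of smaller order, and sparse if it is of larger order. For $s\ge2$ both assertions fail in general, as we show in Section \ref{sec:asym}.

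In this paper we replace the volume of the ball by the cost $\Lambda$ of covering it, and obtain the following results on the density $\delta$.
\begin{enumerate}
\item For free codes over a chain ring and any translation-invariant metric, $1-\Lambda\le\delta\le s/(s+\Lambda)$ (Theorem \ref{thm:chain}). At $t$ ranks away from the two critical ranks, $\delta$ is within $q^{-t}$ of $0$ or $1$, whatever $s$ and $N$ are (Corollary \ref{cor:window}).
\item For any finite ring, any module type and any translation-invariant metric, $1-c\Lambda\le\delta\le c/\Lambda$, where $c$ depends only on the ring (Theorem \ref{thm:general}). For free codes this gives the threshold rate of every additive weight (Corollary \ref{cor:rate}).
\item For a fixed Frobenius ring, any module type and any \emph{centred} additive weight, $\delta=e^{-\lambda}+o(1)$ as the length grows, where $\lambda$ is an explicit sum over the ideals (Theorem \ref{thm:poisson}). Here the relative distance is positive and below the average weight of every non-zero ideal.
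\end{enumerate}
The third result gives the exact value in the critical range, where \cite{GHRW,HWW} give only bounds. The Hamming weight, the Lee weight and the homogeneous weight of a chain ring are centred. In Sections \ref{sec:hamming} and \ref{sec:lee} we decide over which rings random free codes attain the GV bound at all relative distances for these weights. The statement of \cite{BHKW} turns out to need restrictions in all three cases.

Covering by unlikely events is the idea behind the expectation thresholds of Kahn and Kalai \cite{KK}, and the weighted second moment on a tree follows Lyons \cite{Lyons}. Over fields, sharp thresholds for random subspaces are due to Rossman \cite{Rossman}, and entropy formulas for threshold rates appear in \cite{MRRSW}. The role of subgroups on the exponential scale is familiar from the work of Como and Fagnani on group codes \cite{CF,Como}. In particular, Como \cite{Como} proved that typical codes over $\Z/8\Z$ attain the GV bound for $8$-PSK. The closest predecessor of Theorem \ref{thm:poisson} is \cite{HHLT}, which also uses moments and has a quantitative error term, but treats only the Hamming metric over a field.

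\section{Preliminaries}
Let $\mR$ be a finite ring with identity, not necessarily commutative. A \emph{code} is a left submodule $\mC\subseteq\mR^N$. Given a translation-invariant distance $D$ on $\mR^N$ and $d>0$, we put
\[B:=\{x\in\mR^N\setminus\{0\}: D(x,0)<d\}\]
and assume that $B\neq\emptyset$. A code has minimum distance at least $d$ exactly when it misses $B$.

Let $M$ be a left module that can be generated by $N$ elements. A code has \emph{module type} $M$ if $\mR^N/\mC\cong M$. The \emph{density} $\delta(N,M,d)$ is the proportion of codes of this type that miss $B$. Along a sequence of parameters, these codes are \emph{dense} if the density tends to $1$, and \emph{sparse} if it tends to $0$. Codes of type $\mR^{N-k}$ are called \emph{free of rank $k$}, and we write $\delta(N,k,d)$ for their density.

Chain rings are taken to be commutative, with maximal ideal $\langle\gamma\rangle$ of nilpotency index $s$ and residue field $\F_q$. In \cite{HWW} the codes lie in $S^n$ and are linear over a subring $\bar S$ over which $S$ is free. This is our case $\mR=\bar S$.

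Chain rings and the rings $\Z/m\Z$ are \emph{Frobenius}. A Frobenius ring is self-injective on both sides \cite{Lam}, which has the following standard consequences.
\begin{itemize}
\item[(F1)] Every right-linear map from a right submodule of $\mR^j$ to $\mR$ has the form $z\mapsto\sum_i c_iz_i$.
\item[(F2)] Every isomorphism between left submodules of $\mR^N$ extends to an automorphism of $\mR^N$.
\end{itemize}
In particular, over these rings two codes have the same type if and only if they are isomorphic.

\begin{proposition}\label{prop:second}
Let $E_x$ be finitely many events of positive probability, with weights $\mu(x)\ge0$ of total mass $|\mu|>0$. Suppose that $\sum_y\mu(y)\PP(E_y\mid E_x)/\PP(E_y)\le|\mu|+L$ for every $x$. Then the probability that no $E_x$ occurs is at most $L/(L+|\mu|)$.
\end{proposition}
\begin{proof}
The variable $W=\sum_x\mu(x)\mathbf 1_{E_x}/\PP(E_x)$ satisfies $\EE W=|\mu|$ and $\EE W^2\le|\mu|(|\mu|+L)$. By the Cauchy-Schwarz inequality, $\PP(W>0)\ge|\mu|/(|\mu|+L)$.
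\end{proof}

From now on, \emph{ideal} means right ideal. For $y\in\mR^N$ let $I_y:=\sum_iy_i\mR$. We view a tuple $X=(x^1,\dots,x^j)$ of vectors as a $j\times N$ matrix, and define the ideal
\[K(y\mid X):=\Big\{\sum_iy_ia_i : a\in\mR^N,\ Xa=0\Big\}\subseteq I_y.\]
Let $\Phi:\mR^N\to M$ be a uniformly random homomorphism. We write $E_y$ for the event $\Phi(y)=0$, and $E_X$ for the event that $\Phi$ vanishes on $x^1,\dots,x^j$.

\begin{lemma}\label{lem:model}
\begin{enumerate}
\item[(i)] The map $\Phi$ is onto with probability at least $\pi:=4^{-b}$, where $b$ is the number of simple $\mR$-modules. Conditioned on this event, $\ker\Phi$ is a uniformly random code of type $M$.
\item[(ii)] We have $\PP(E_y)=1/|I_yM|$ and $\PP(E_y\mid E_X)\le1/|K(y\mid X)M|$, with equality if $K(y\mid X)=I_y$.
\item[(iii)] If $K(y\mid X)=K$, then there is a right-linear map from the column module of $X$ onto $I_y/K$ that sends the $i$-th column to $y_i+K$. Hence, for given $X$ and $K$, these vectors $y$ lie in at most $|\mR|^{|\mR|^j}$ cosets of $K^N$.
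\end{enumerate}
\end{lemma}
\begin{proof}
(i) By Nakayama's lemma we may assume that $\mR$ is a product of $b$ matrix rings over finite fields. Surjectivity then means that $b$ independent uniform matrices, each with at least as many rows as columns, have full rank. Each has full rank with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. Every code of type $M$ is the kernel of exactly $|\mathrm{Aut}(M)|$ surjections.

(ii) Write $\Phi(y)=\sum_iy_iv_i$ with $(v_i)$ uniform in $M^N$. Then $\Phi(y)$ is uniform on $I_yM$. Given $E_X$, the vector $(v_i)$ is uniform on a subgroup that contains $(a_1v,\dots,a_Nv)$ whenever $Xa=0$ and $v\in M$. So $\Phi(y)$ is uniform on a group between $K(y\mid X)M$ and $I_yM$.

(iii) The map $Xa\mapsto\sum_iy_ia_i+K$ is well defined by the definition of $K$, and it determines $y$ modulo $K^N$.
\end{proof}

\section{Bounding the Density}
We begin with free codes over a chain ring. The cyclic submodules of $\mR^N$ form a tree with root $0$, in which the parent of $V$ is $\gamma V$. A free module of rank $k$ has $q^{(j-1)k}(q^k-1)$ elements that generate a module of length $j\ge1$. By (F2), a random free code of rank $k$ therefore contains a given cyclic module $U$ of length $j$ with probability
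\begin{equation}\label{eq:p}
p_k(U)=q^{-(j-1)(N-k)}\,\frac{q^k-1}{q^N-1}.
\end{equation}
We set $p_k(0)=1$. A \emph{cover} is a set $\mathcal U$ of non-zero cyclic modules such that every $\mR x$ with $x\in B$ contains a member of $\mathcal U$. Define
\[\Lambda_k:=\min_{\mathcal U}\sum_{U\in\mathcal U}p_k(U).\]
This minimum is computed by one pass through the tree. For $V\ne0$, put $f(V)=p_k(V)$ if $V$ is generated by an element of $B$, and $f(V)=\min\{p_k(V),\sum_{\gamma V'=V}f(V')\}$ otherwise. Then $\Lambda_k$ is the sum of $f(V)$ over the modules $V$ of length one.

\begin{theorem}\label{thm:chain}
Let $\mR$ be a finite chain ring, let $D$ be any translation-invariant distance, and let $1\le k\le N$. Then
\[1-\Lambda_k\le\delta(N,k,d)\le\frac{s}{s+\Lambda_k},\qquad
\delta(N,k+t,d)\le\frac1{1+(q^t-1)\Lambda_k}\quad(1\le t\le N-k).\]
\end{theorem}
\begin{proof}
A code that meets $B$ contains a member of every cover, which gives the lower bound.

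Next we show that, for cyclic modules $V,V'$ and a random free code $\mC$ of any rank $k\ge1$,
\begin{equation}\label{eq:pair}
\PP(V+V'\subseteq\mC)\le\frac{p_k(V)\,p_k(V')}{p_k(V\cap V')}.
\end{equation}
Let $V$, $V'$ and $V\cap V'$ have lengths $a\ge b\ge j$. If $j=b$, equality holds. Otherwise $V+V'$ is the direct sum of $V$ and a cyclic module of length $b-j$, because $V$ is free over the self-injective ring $\mR/\langle\gamma^a\rangle$. Counting pairs of generators as for \eqref{eq:p}, the left side of \eqref{eq:pair} equals
\[p_k(V)\,q^{-(b-j-1)(N-k)}\,\frac{q^k-q}{q^N-q}.\]
Now \eqref{eq:pair} follows from $\frac{q^k-q}{q^N-q}\le\frac{q^k-1}{q^N-1}\le q^{k-N}$, using the first inequality for $j=0$ and both for $j\ge1$.

Give weights $\mu(V)\ge0$ to the modules $V=\mR x$, $x\in B$, subject to
\[\bar\mu(U):=\sum_{V\supseteq U}\mu(V)\le p_k(U)\quad\text{for all cyclic }U\ne0,\]
and choose them with maximal total mass. By maximality, every $V$ contains some $U\neq0$ for which equality holds. The minimal such $U$ form a cover. No $V$ contains two of them, since the submodules of $V$ form a chain. Hence $\Lambda_k\le|\mu|$.

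We apply Proposition \ref{prop:second} to the events $V\subseteq\mC$, where $\mC$ has rank $k+t$ and $t\ge0$. For $U$ of length $j$, \eqref{eq:p} gives $p_k(U)\le q^{-tj}p_{k+t}(U)$. So for each $V$,
\[\sum_{V'}\frac{\mu(V')}{p_{k+t}(V\cap V')}\le|\mu|+\sum_{0\ne U\subseteq V}\frac{\bar\mu(U)}{p_{k+t}(U)}\le|\mu|+\sum_{j=1}^sq^{-tj}.\]
By \eqref{eq:pair} we may take $L=s$ if $t=0$, and $L=1/(q^t-1)$ if $t\ge1$.
\end{proof}

The $s$ in the first upper bound cannot be replaced by an absolute constant. Take $\mR=\Z/2^s\Z$, $N=3$ and $k=2$. Keep all seven vertices of length one and, recursively, two random children out of the four of each kept vertex. Let $B$ consist of the generators of the kept vertices of length $s$. This is a punctured ball of the metric with weight $1$ on $B$ and weight $2$ on the other non-zero vectors, and $\Lambda_2=3$. The kept vertices inside a fixed code form three critical branching processes with offspring law $(\frac16,\frac23,\frac16)$, which die out. So for suitable $B$ the density tends to $1$ as $s\to\infty$.

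For other rings and module types we cover by cosets. A \emph{cell} $\Gamma$ is the orbit, under left multiplication by units, of a coset $a+K^N$, where $K$ is an ideal and $a\notin K^N$. It \emph{covers} the vectors in its cosets. Its \emph{cost}
\[p(\Gamma):=\frac{|KM|}{|(I_a+K)M|}\]
does not depend on the representative. Let $\Lambda(M)$ be the least total cost of a family of cells that covers $B$.

\begin{theorem}\label{thm:general}
For every finite ring $\mR$ there is a constant $c$ such that, for all $N$, all module types $M$, all translation-invariant distances and all $d$,
\[1-c\,\Lambda(M)\le\delta(N,M,d)\le\frac{c}{\Lambda(M)}.\]
For chain rings one can take $c=2s^2(s+1)$. Moreover, $\Lambda(M\oplus\mR)\le\Lambda(M)/2$.
\end{theorem}
\begin{proof}
If $\ker\Phi$ contains a vector covered by the cell $\Gamma$ of $a+K^N$, then it meets $a+K^N$, and so $\Phi(a)\in KM$. As $\Phi(a)$ is uniform on $I_aM$, this has probability $p(\Gamma)$. Lemma \ref{lem:model}(i) gives $1-\delta\le\Lambda(M)/\pi$.

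Choose weights $\mu$ on $B$ of maximal total mass such that each cell $\Gamma$ covers mass at most $p(\Gamma)$. The cells for which equality holds cover $B$. A vector is covered by at most $L_1$ cells, where $L_1$ is the number of proper ideals. Thus $\Lambda(M)\le L_1|\mu|$.

Fix $x\in B$, and consider the ratio $\PP(E_y\mid E_x)/\PP(E_y)$. By Lemma \ref{lem:model}(ii) it equals $1$ if $K(y\mid x)=I_y$. Otherwise it is at most $1/p(\Gamma_y)$, where $\Gamma_y$ is the cell of $y+K(y\mid x)^N$. By Lemma \ref{lem:model}(iii), the number of cells $\Gamma_y$ that occur is bounded by a constant $L_2$ depending only on $\mR$. The vectors $y$ with a given $\Gamma_y$ have mass at most $p(\Gamma_y)$. So Proposition \ref{prop:second} applies with $L=L_2$, and $\delta\le L_1L_2/(\pi\Lambda(M))$.

For a chain ring, $\pi=1/4$ and $L_1=s$. Since $I_x$ is cyclic, any two surjections $I_x\to I_y/K$ differ by a unit. Hence $\Gamma_y$ is determined by the pair $K\subsetneq I_y$, and we can take $L_2=s(s+1)/2$.

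Finally, passing from $M$ to $M\oplus\mR$ multiplies the cost of a cell by $|K|/|I_a+K|\le1/2$.
\end{proof}

\section{The asymptotics of $\mR$-linear codes}\label{sec:asym}
By Theorem \ref{thm:general}, over a fixed ring the codes are dense if $\Lambda(M)\to0$ and sparse if $\Lambda(M)\to\infty$. For free codes the transition takes place within a bounded number of ranks. Over chain rings we can be more precise.

\begin{corollary}\label{cor:window}
Let $\mR$ be a finite chain ring and $D$ any translation-invariant distance.
\begin{enumerate}
\item[(i)] Let $s$ be bounded and let all other parameters vary arbitrarily. Then $\delta(N,k,d)\to1$ if and only if $\Lambda_k\to0$, and $\delta(N,k,d)\to0$ if $\Lambda_k\to\infty$.
\item[(ii)] Let $k^*$ be the least $k\ge1$ with $\Lambda_k\ge1$. For $t\ge1$, whenever the rank lies in $\{1,\dots,N\}$,
\[\delta(N,k^*-1-t,d)\ge1-q^{-t},\qquad\delta(N,k^*+t,d)\le q^{-t}.\]
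\item[(iii)] Suppose that $D$ is non-increasing under scalar multiplication. Then $\delta(N,k,d)$ equals the density of $k$-dimensional codes in $\gamma^{s-1}\mR^N\cong\F_q^N$ for the restricted metric, and
\[\Lambda_k=\frac{|B\cap\gamma^{s-1}\mR^N|}{q-1}\cdot\frac{q^k-1}{q^N-1}.\]
\end{enumerate}
\end{corollary}
\begin{proof}
Parts (i) and (ii) follow from Theorem \ref{thm:chain}, together with $\Lambda_N\ge1$ and $\Lambda_{k-t}\le q^{-t}\Lambda_k$. In (iii), every $x\in B$ has a multiple in $B\cap\gamma^{s-1}\mR^N$. So the modules of length one generated by elements of $B$ form a cover, and they belong to every cover. Also, $\mC$ misses $B$ if and only if $\gamma^{s-1}\mC$ does, and $\gamma^{s-1}\mC$ is a uniformly random $k$-dimensional subspace.
\end{proof}

The reduction to the socle in (iii) is known for the minimum Hamming and rank distance; for the latter see \cite[Proposition 3.2]{KaKa}.

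We can now test the criterion of \cite{HWW}. Let $s\ge2$ and $v^\circ:=|B\setminus\gamma\mR^N|$. Both metrics below are non-increasing under scalar multiplication.
\begin{itemize}
\item Take the Hamming metric with $d=2$. Let $q$ be fixed, $N\to\infty$ and $q^{N-k}\asymp N^{3/4}$. Then $v^\circ\asymp N$ is $o(q^{s(N-k+1)})$. But $\Lambda_k\asymp N^{1/4}$, so the codes are sparse.
\item Fix a module $U$ of length one. Give weight $1$ to the vectors $x$ with $U\subseteq\mR x$ and weight $2$ to the other non-zero vectors. Let $d=2$, $N=4$, $k=3$ and $q\to\infty$. Then $v^\circ=(q-1)q^{4(s-1)}$ is $\omega(q^{s(N-k+1)})$. But $\Lambda_k\to0$, so the codes are dense.
\end{itemize}
The count in \cite{HWW} misses two things: a code may meet $B$ only inside $\gamma\mR^N$, and distinct free modules of rank one may intersect non-trivially.

\subsection*{Additive weights}
Fix $\mR$ and $\ell\ge1$. Let $N=\ell n$, and split the vectors of $\mR^N$ into $n$ blocks of length $\ell$. A \emph{weight} is a function $w:\mR^\ell\to[0,\infty)$ that vanishes exactly at $0$. We let $D(x,y)$ be the sum of the weights of the blocks of $x-y$; the triangle inequality will not be needed. In the rest of the paper $n\to\infty$ and $d/n\to\tau>0$. We call $\rho^*$ the \emph{threshold rate} if free codes with $k/N\to\rho$ are dense for $\rho<\rho^*$ and sparse for $\rho>\rho^*$.

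Let $H$ denote entropy, with natural logarithms. The \emph{composition} of a vector is the empirical distribution of its blocks. We use the following standard estimates \cite{CK}. There are polynomially many compositions. If a composition is the law of $A$, then $\exp(nH(A)+o(n))$ vectors have it, and never more than $\exp(nH(A))$. At most $\exp(nH(A\mid A\bmod K^\ell))$ of these vectors lie in one coset of $K^N$.

\begin{corollary}\label{cor:rate}
For every finite ring and every weight, the threshold rate is $1-\sigma$, where
\[\sigma=\max_{I\ne0}\ \max_{A}\ \min_{K\subsetneq I}\ \frac{H(A\bmod K^\ell)}{\ell\log|I/K|}.\]
Here $I$ and $K$ are ideals, and $A$ ranges over the random elements of $I^\ell$ with $\EE w(A)\le\tau$.
\end{corollary}
\begin{proof}
Let $\rho<1-\sigma$. The vectors $x\in B$ of a given composition share the ideal $I=I_x$. By compactness, for some $K\subsetneq I$ they lie in at most $|I/K|^{(\sigma+o(1))N}$ cosets of $K^N$, uniformly in the composition. Each of these cosets has cost $|I/K|^{-(N-k)}$. Hence $\Lambda\to0$.

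Let $\rho>1-\sigma$. Perturbing a maximizer, we find $I$ and $A$ with support $I^\ell$ such that $\EE w(A)<\tau$ and $H(A\bmod K^\ell)>(1-\rho)\ell\log|I/K|$ for all $K\subsetneq I$. Choose compositions tending to the law of $A$, and let $T$ be the set of vectors with the chosen composition. For large $n$ we have $T\subseteq B$. Consider a coset of $K^N$ that meets $T$ and does not contain $0$, and put $K'=K\cap I\subsetneq I$. Its cost is $|I/K'|^{-(N-k)}$. By permutation symmetry it contains a fraction $\exp(-nH(A\bmod K'^\ell)+o(n))$ of $T$, which is exponentially smaller than the cost. A cell has at most $|\mR|$ cosets, so $\Lambda\to\infty$. In both cases Theorem \ref{thm:general} applies.
\end{proof}

\subsection*{The exact density}
For $S\subseteq\mR^\ell$ put $Z_\beta(S):=\sum_{a\in S}e^{-\beta w(a)}$. We call $w$ \emph{centred} if
\[Z_\beta(b+K^\ell)<Z_\beta(K^\ell)\qquad\text{for all }\beta>0,\text{ all ideals }K\text{ and all }b\notin K^\ell.\]
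Over a field every weight is centred. Over any ring, $w$ is centred if $w(a-b)=\|f(a)-f(b)\|^2$ for some map $f$ into a Euclidean space. Indeed, $f$ is then injective, so the Gaussian kernel $e^{-\beta w(a-b)}$ is strictly positive definite. Its quadratic form at $\mathbf 1_{K^\ell}-\mathbf 1_{b+K^\ell}$ equals $2|K|^\ell(Z_\beta(K^\ell)-Z_\beta(b+K^\ell))$.

Let $\tau_I$ be the average of $w$ over $I^\ell$, and let $\tau_0:=\min_{I\ne0}\tau_I$. Let $\alpha_I$ be the number of right-linear maps $I\to\mR$ that preserve $w$ when applied entrywise to $I^\ell$.

\begin{theorem}\label{thm:poisson}
Let $\mR$ be a finite Frobenius ring, $w$ a centred weight and $0<\tau<\tau_0$. For any sequence of module types $M=M_n$,
\[\delta(N,M,d)=e^{-\lambda_n}+o(1),\qquad\text{where}\quad\lambda_n:=\sum_{I\ne0}\frac{|B\cap I^N|}{\alpha_I\,|IM|}.\]
If $\lambda_n\to\lambda<\infty$, then the number of modules $\mR x$ with $x\in\mC\cap B$, for a random code $\mC$ of type $M$, converges in distribution to a Poisson variable of mean $\lambda$.
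\end{theorem}

We prepare the proof. For $I\neq0$ and $\tau<\tau_I$ there is a unique $\beta_I>0$ such that the law $P_I(a)=e^{-\beta_Iw(a)}/Z_{\beta_I}(I^\ell)$ on $I^\ell$ has mean weight $\tau$. Put $h_I:=H(P_I)$ and $h_0:=0$. Gibbs' inequality states that $H(A)\le\beta\,\EE w(A)+\log Z_\beta(S)$ for every random element $A$ of $S$, with equality only for the law proportional to $e^{-\beta w}$. Hence $P_I$ is the unique law of maximal entropy on $I^\ell$ with mean weight at most $\tau$, and
\begin{equation}\label{eq:h}
h_I=\min_{\beta>0}\big(\beta\tau+\log Z_\beta(I^\ell)\big),\qquad|B\cap I^N|=e^{nh_I+o(n)}.
\end{equation}
Let $T_I$ be the set of $x\in B\cap I^N$ whose composition is within total variation distance $\varepsilon_n$ of $P_I$. If $\varepsilon_n\to0$ slowly enough, then $|T_I|\sim|B\cap I^N|$ for all $I$. For large $n$, every $x\in T_I$ has $I_x=I$.

\begin{lemma}\label{lem:fibre}
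Let $w$ be centred and $\tau<\tau_0$. If $A$ has law $P_I$ and $0\ne K\subsetneq I$, then $H(A\mid A\bmod K^\ell)<h_K$. Consequently:
\begin{enumerate}
\item[(i)] there is $\eta>0$ such that, for large $n$, each coset of $K^N$ contains at most $e^{n(h_K-\eta)}$ vectors of $T_I$;
\item[(ii)] $0\le h_I-h_K<\ell\log|I/K|$, and this also holds for $K=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Gibbs' inequality with $\beta=\beta_K$ on each coset of $K^\ell$, and average. The non-trivial cosets have positive probability and $w$ is centred, so
\[H(A\mid A\bmod K^\ell)<\beta_K\tau+\log Z_{\beta_K}(K^\ell)=h_K.\]
Part (i) follows by counting compositions. In (ii), the first inequality is the maximality of $P_I$. The second follows from $H(A\bmod K^\ell)\le\ell\log|I/K|$ if $K\ne0$, and from $P_I$ not being uniform if $K=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poisson}]
By passing to subsequences, we may assume that each term of $\lambda_n$ converges in $[0,\infty]$. If the term of $K$ has a finite limit, then
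\begin{equation}\label{eq:KM}
|KM|\ge e^{nh_K-o(n)}.
\end{equation}
This also holds for $K=0$. Suppose that \eqref{eq:KM} holds for all $K\subsetneq I$. By Lemma \ref{lem:model}(ii), (iii) and Lemma \ref{lem:fibre}(i), uniformly over tuples $X$ of any fixed length,
\begin{equation}\label{eq:partial}
\sum_{\substack{y\in T_I\\0\ne K(y\mid X)\ne I}}\PP(E_y\mid E_X)=o(1),\qquad|\{y:K(y\mid X)=0\}|=O(1).
\end{equation}

\emph{Step 1: infinite limits.} Suppose that some term tends to infinity, and let $I$ be minimal with this property. Put $\mu(x)=\PP(E_x)=1/|IM|$ for $x\in T_I$. Then $|\mu|\to\infty$, and by \eqref{eq:partial} Proposition \ref{prop:second} applies with $L=O(1)$. Lemma \ref{lem:model}(i) gives $\delta\to0$, as required.

From now on all limits are finite, and $\lambda$ is their sum. Call $I$ \emph{active} if its term has a positive limit. In that case $|T_I|\asymp|IM|=e^{nh_I+o(n)}$. Let $T$ be the union of the sets $T_I$ over the active ideals. Write $\PP^*$ and $\EE^*$ for probability and expectation given that $\Phi$ is onto, so that $\PP^*\le\PP/\pi$, and let $\mC=\ker\Phi$. Since $\sum_{x\in B\setminus T}\PP(E_x)=o(1)$, it suffices to show that the number $W$ of modules $\mR x$ with $x\in\mC\cap T$ is asymptotically Poisson. We show that its $j$-th factorial moment tends to $\lambda^j$ for each $j$.

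\emph{Step 2: generators.} We claim that for $I$ active, $x\in T_I$ and large $n$, the module $\mR x$ has exactly $\alpha_I$ generators in $T$. If $y=cx\in T_{I'}$ is a generator, then multiplication by $c$ is an isomorphism $I\to I'$. There are only finitely many triples $(c,I,I')$, so for large $n$ it carries $P_I$ to $P_{I'}$. Thus $\beta_Iw(a)=\beta_{I'}w(ca)$ on $I^\ell$. Taking means gives $\beta_I=\beta_{I'}$, so $c$ preserves $w$.

Conversely, let $\varphi:I\to\mR$ be right-linear and preserve $w$. It is injective, and by (F1) both $\varphi$ and its inverse are left multiplications. Hence $\varphi(I)$ is active, $\varphi(x)\in T_{\varphi(I)}$ and $\mR\varphi(x)=\mR x$. Distinct maps $\varphi$ give distinct vectors, and $\alpha_{\varphi(I)}=\alpha_I$. This proves the claim. It follows that
\begin{equation}\label{eq:moment}
\EE^*[W(W-1)\cdots(W-j+1)]=\sum_X\frac{\PP^*(E_X)}{\prod_i\alpha_{I_{x^i}}},
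\end{equation}
where $X=(x^1,\dots,x^j)\in T^j$ ranges over the tuples that generate $j$ distinct cyclic modules.

\emph{Step 3: independent tuples.} Call $X$ \emph{independent} if $K(x^i\mid x^1,\dots,x^{i-1})=I_{x^i}$ for all $i$. The modules $\mR x^i$ are then distinct. Fix active ideals $I_1,\dots,I_j$. By Lemma \ref{lem:model}(iii) and Lemma \ref{lem:fibre}, all but a fraction $o(1)$ of the tuples in $T_{I_1}\times\dots\times T_{I_j}$ are independent.

Let $\mathcal O$ be the set of all independent tuples of vectors in $\mR^N$ with $I_{x^i}=I_i$. Each has column module $I_1\times\dots\times I_j$, so they all satisfy the same left linear relations. By (F2), $\mathcal O$ is a single orbit of $\mathrm{Aut}(\mR^N)$. The law of $\mC$ is invariant under this group, so
\[\PP^*(E_X)=\frac{\EE^*|\mathcal O\cap\mC^j|}{|\mathcal O|}\qquad\text{for }X\in\mathcal O.\]
If $\Phi$ is onto, then $\Phi(K^N)=KM$, and so $|\mC\cap K^N|=|K|^N/|KM|$. For $I$ active and $K\subsetneq I$, \eqref{eq:KM} and Lemma \ref{lem:fibre}(ii) give
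\[\frac{|\mC\cap K^N|}{|\mC\cap I^N|}\le\exp\big(n(h_I-h_K-\ell\log|I/K|)+o(n)\big)\to0.\]
By Lemma \ref{lem:model}(iii) we obtain $|\mathcal O\cap\mC^j|\sim\prod_i|\mC\cap I_i^N|$, uniformly in $\mC$. In the same way $|\mathcal O|\sim\prod_i|I_i|^N$. Therefore $\PP^*(E_X)\sim\prod_i1/|I_iM|$, and the independent tuples contribute $\lambda^j+o(1)$ to \eqref{eq:moment}.

\emph{Step 4: dependent tuples.} We show that the other tuples contribute $o(1)$, and for this we may replace $\PP^*$ by $\PP$. By \eqref{eq:partial}, $\sum_{y\in T}\PP(E_y\mid E_X)=O(1)$ for every tuple $X$ of bounded length. So we may cut each tuple after its first dependent vector. It remains to bound the sum of $\PP(E_X\cap E_y)$ over independent $X=(x^1,\dots,x^r)\in T^r$ and $y\in T$ such that $K(y\mid X)\ne I_y$ and $\mR y\ne\mR x^i$ for all $i$.

The terms with $K(y\mid X)\ne0$ contribute $o(1)$ by \eqref{eq:partial}. If $K(y\mid X)=0$, then $y=\sum_ic_ix^i$ by Lemma \ref{lem:model}(iii) and (F1). Fix the $c_i$ and the active ideals $I_i=I_{x^i}$ and $I=I_y$. Since $\PP(E_X)=O(\prod_i|T_{I_i}|^{-1})$, it suffices to show that only a fraction $o(1)$ of the tuples in $\prod_iT_{I_i}$ give such a vector $y$.

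Let $A_1,\dots,A_r$ be independent with laws $P_{I_1},\dots,P_{I_r}$, and put $A=\sum_ic_iA_i$. The sets $T_{I_i}$ are invariant under permutations of the blocks. By Chebyshev's inequality, the joint composition of a uniform tuple in $\prod_iT_{I_i}$ therefore converges in probability to the law of $(A_1,\dots,A_r)$. So we are done unless $A$ has law $P_I$. Assume that it has.

After renumbering, $J:=c_1I_1\ne0$, and comparing supports gives $J\subseteq I$. Let $K=\{a\in I_1:c_1a=0\}$, $Y=c_1A_1$ and $Y'=A-Y$. Multiplication by $c_1$ maps $I_1M$ onto $JM$ and kills $KM$, so $|I_1M|\ge|KM|\,|JM|$. Since $I_1$ is active, \eqref{eq:KM} gives $h_{I_1}\ge h_K+h_J$. Using Lemma \ref{lem:fibre} twice, and the fact that $A\bmod J^\ell$ is a function of $Y'$, we get
\[h_J\le h_{I_1}-h_K\le H(Y)=H(A\mid Y')\le H(A\mid A\bmod J^\ell)\le h_J.\]
The second inequality is strict unless $K=0$, and the last is strict unless $J=I$. Hence $K=0$, $J=I$ and $H(A\mid Y')=H(A)$. Thus $Y+b$ has the same law for every value $b$ of $Y'$. One such value is $0$, and $0$ is the unique most likely value of $Y$. It follows that $Y'=0$, that is, $c_iI_i=0$ for $i\ge2$.

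So $y=c_1x^1$ with $c_1$ injective on $I_1$. By (F1) this gives $\mR y=\mR x^1$, which was excluded. Thus \eqref{eq:moment} tends to $\lambda^j$, and the method of moments completes the proof.
\end{proof}

For free codes $|IM|=|I|^{N-k}$. Under the hypotheses of Theorem \ref{thm:poisson}, the threshold rate therefore simplifies to
\begin{equation}\label{eq:rate}
\rho^*=1-\max_{I\ne0}\frac{h_I}{\ell\log|I|}.
\end{equation}
For $\tau<\tau_\mR$ the GV rate is $1-h_\mR/(\ell\log|\mR|)$. We say that random free codes \emph{attain the GV bound} at $\tau$ if the threshold rate equals the GV rate.

To compare the terms of \eqref{eq:rate} over a chain ring with $\ell=1$, write $Z^{(t)}_\beta$ and $h^{(t)}$ for the quantities of the ideal with $q^t$ elements. By \eqref{eq:h},
\begin{equation}\label{eq:compare}
\tfrac1t\log Z^{(t)}_{t\beta}\le\tfrac1u\log Z^{(u)}_{u\beta}\ \text{ for all }\beta>0\quad\Longrightarrow\quad\frac{h^{(t)}}t\le\frac{h^{(u)}}u,
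\end{equation}
and the same holds with strict inequalities on both sides.

\section{$\mR$-linear Hamming and homogeneous metric codes}\label{sec:hamming}
Let $\mR$ be a chain ring, let $\ell=1$, and let $H_q$ be the $q$-ary entropy function. The Hamming weight is centred, since it is a squared distance between orthogonal vectors of equal length. It has $\tau_0=1-1/q$.

The \emph{homogeneous weight} equals $q/(q-1)$ on the non-zero elements of $\langle\gamma^{s-1}\rangle$, and $1$ outside this ideal. It has average $1$ on each non-zero ideal $K$, and it is constant equal to $1$ on the other cosets of $K$. By strict convexity of the exponential it is centred, and $\tau_0=1$. So Theorem \ref{thm:poisson} applies to both weights.

\begin{theorem}
Let $0<\tau<\tau_0$.
\begin{enumerate}
\item[(i)] In the Hamming metric the threshold rate is $1-H_q(\tau)$. Random free codes attain the GV bound if and only if $s=1$.
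\item[(ii)] In the homogeneous metric the threshold rate is $1-H_q((1-1/q)\tau)$. Random free codes attain the GV bound if and only if $s=1$ or $q=s=2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The stated rates are $1-h^{(1)}/\log q$. By \eqref{eq:rate} and \eqref{eq:compare}, it suffices to compare $Z^{(t)}_{t\beta}$ with $(Z^{(1)}_\beta)^t$ for $t\ge2$. Put $z=e^{-\beta}$ and let $\mathrm{wt}$ be the Hamming weight on $\F_q^t$. For (i) we have
\[1+(q^t-1)z^t<\sum_{y\in\F_q^t}z^{\mathrm{wt}(y)}.\]
For (ii) we have
\[1+(q-1)z^{tq/(q-1)}+(q^t-q)z^t\le\sum_{y\in\F_q^t}z^{\mathrm{wt}(y)q/(q-1)}.\]
Indeed, the constant vectors give the first two terms. The other exponents have average $t$, so Jensen's inequality applies. Equality holds only if all non-constant vectors have the same weight, which happens exactly for $q=t=2$.
\end{proof}

\section{$\mR$-linear Lee metric codes}\label{sec:lee}
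Let $\mR=\Z/m\Z$ and $\ell=1$, with the \emph{Lee weight} $w(a)=\min\{a,m-a\}$ for $0\le a<m$. Let $f(a)$ be the indicator vector of $\{2a,\dots,2a+m-1\}\subseteq\Z/2m\Z$. Then $\|f(a)-f(b)\|^2=4w(a-b)$, so $w$ is centred.

The ideal of order $c$ has average weight $m/4$ for even $c$, and $m(1-c^{-2})/4$ for odd $c$. Hence $\tau_0=m/4$ if $m$ is a power of two. Otherwise $\tau_0=m(1-p^{-2})/4$, where $p$ is the least odd prime factor of $m$. Let $v_c$ be the number of vectors in $B$ with entries in the ideal of order $c$. Put $\alpha_2=1$ and $\alpha_c=2$ for $c\ge3$.

\begin{theorem}
Let $d/n\to\tau$ and let $k=k(n)$ be arbitrary.
\begin{enumerate}
\item[(i)] If $0<\tau<\tau_0$, then
\[\delta(n,k,d)=\exp\Big(-\sum_{c\mid m,\ c>1}\frac{v_c}{\alpha_c\,c^{\,n-k}}\Big)+o(1).\]
\item[(ii)] If $m=2^s$ with $s\ge2$, and $0<\tau<m/4$, then
\[\delta(n,k,d)=\exp\Big(-\frac{|B|}{2m^{n-k}}\Big)+o(1).\]
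\item[(iii)] Random free codes attain the GV bound at every $\tau\in(0,\tau_\mR)$ if and only if $m$ is a prime or a power of two.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) A weight-preserving map sends the generator $m/c$ to $\pm m/c$. So this is Theorem \ref{thm:poisson}.

(ii) The Lee weight enumerator of $\Z/2^t\Z$ is $(1+z)\prod_{i=0}^{t-2}(1+z^{2^i})$, and the ideal of order $2^t$ carries these weights multiplied by $2^{s-t}$. Let $f_t$ be the step function on $[0,1]$ that takes the values
\[t2^{-1},\ t2^{-2},\ \dots,\ t2^{-(t-1)},\ t2^{-(t-1)}\]
on $t$ consecutive intervals of length $1/t$, with $f_1=1$. Then
\[\tfrac1t\log Z^{(t)}_{t\beta}=\int_0^1\log\big(1+e^{-\beta mf_t(u)/2}\big)\,du.\]
The primitive $F_t(u)=\int_0^uf_t$ is concave and linear between the points $i/t$. It satisfies $F_t(i/t)=1-2^{-i}$ for $i<t$, and $F_t(1)=1$. For $i<t<s$ we get
\[F_s(i/t)\ge F_s(i/s)=F_t(i/t).\]
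By concavity $F_s\ge F_t$ on $[0,1]$, that is, $f_s$ majorizes $f_t$. The function $u\mapsto\log(1+e^{-u})$ is strictly convex, and $f_s\ne f_t$ when $s\ge3$. Karamata's inequality and \eqref{eq:compare} now give $h^{(t)}/t\le h^{(s)}/s$, with strict inequality if $s\ge3$.

It suffices to show that the terms with $c<m$ in (i) tend to $0$ along every subsequence on which the term with $c=m$ is bounded. On such a subsequence $(n-k)\log2\ge nh^{(s)}/s-o(n)$. If $s\ge3$, the other terms are then exponentially small by \eqref{eq:h}.

If $s=2$, let $u$ be the largest integer below $d/2$, so that $u/n\to\tau/2\in(0,1/2)$. Then $v_2=O(\binom nu)$. The weight enumerator $(1+z)^{2n}$ and Stirling's formula give $v_4\ge\binom{2n}{2u}\asymp\sqrt n\binom nu^2$. Hence $(v_2/2^{n-k})^2=O(n^{-1/2})\,v_4/4^{n-k}\to0$.

(iii) If $m$ is a prime or a power of two, then $\tau_0=\tau_\mR$, and the claim follows from (i), (ii) and \eqref{eq:h}. Otherwise $m$ has an odd prime factor $p<m$, and we can choose $\tau$ with $m(1-p^{-2})/4<\tau<\tau_\mR$. A free code $\mC$ of rank $k$ has the subcode $(m/p)\mC$, which has $p^k$ words and average weight at most $nm(1-p^{-2})/4$. So minimum distance at least $d$ forces $k=O(1)$, whereas the GV rate is positive.
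\end{proof}

In the setting of (ii) no loss in rate is needed. If $m^k\le m^n/|B|$, then a proportion at least $e^{-1/2}-o(1)$ of the free codes of rank $k$ have minimum Lee distance at least $d$.

\section{Concluding Remarks}
Over a finite ring, the passage from dense to sparse is governed by the cheapest cover of the ball, and this holds for every translation-invariant metric and every module type. For free codes over chain rings and metrics that do not increase under scalar multiplication, only the socle matters, so density results over $\F_q$ carry over unchanged. The Lee metric over $\Z/2^s\Z$ behaves in the opposite way: there the volume of the whole ball determines the density.

Theorem \ref{thm:poisson} is restricted to Frobenius rings, centred weights and $0<\tau<\tau_0$, and we have not estimated its error term. For other rings and weights we have located the threshold, but the limiting density inside the critical window remains open.

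\end{document}
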